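# Short proofs of two theorems on approximation by exponential sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the representation theorem of Beylkin and Monzón for finite Hankel matrices. That theorem assumes that a con-eigenvector of a Hankel matrix of order $N+1$ defines a polynomial with $N$ distinct roots. It expresses the matrix entries as an exponential sum over these roots, plus an explicit error controlled by the con-eigenvalue. Our proof is a single division of polynomials, and it gives a formula for the weights.

We also reprove their theorem on power functions. For $\alpha>0$, $0<\delta\le1$ and $0<\epsilon\le\frac12$, a positive combination of at most $(9\alpha+12)(1+\log\delta^{-1})\log\epsilon^{-1}$ Gaussians approximates $r^{-\alpha}$ on $[\delta,1]$ with relative error at most $\epsilon$. This second proof uses only finite-dimensional convexity and one inequality for the exponential series. It gives no formula for the exponents.

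## 1. Introduction

We return to two results of Beylkin and Monzón [3] on representing sequences and functions by sums of exponentials. The first is their main theorem on finite Hankel matrices [3, Theorem 3.1], together with its matrix form [3, Theorem 3.2]. The second is their estimate of the number of Gaussians needed to approximate a power function [3, Theorem 7.1]. We prove both in full, without using any lemma of [3].

Two small examples show what is involved. The sequence $(2,1,2)$ defines the Hankel matrix $\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$, which has the eigenvector $(1,-1)$ with eigenvalue $\sigma=1$. The associated polynomial $1-z$ has the root $\gamma=1$, and

$$(2,1,2)=2\,(\gamma^0,\gamma^1,\gamma^2)+\sigma\,(0,-1,0). \tag{1.1}$$

The main theorem provides such a splitting for a complex Hankel matrix of order $N+1$, whenever the polynomial of a con-eigenvector has $N$ distinct roots.

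For the second example, compare $1/x$ with the single exponential that has the same value and slope at $x=1$. For $0<x\le 1$,

$$\frac1x=\sum_{k\ge0}(1-x)^k,\qquad e^{1-x}=\sum_{k\ge0}\frac{(1-x)^k}{k!}. \tag{1.2}$$

The two series begin alike, and all their terms are nonnegative. Hence the tail of each can be bounded by the value of its sum at a point further to the left. Applied at every dyadic point, this observation gives our entire error estimate for power functions.

The proof of the main theorem in [3] extends the con-eigenvector periodically and sets up an infinite inhomogeneous recurrence. It finds a particular solution by the discrete Fourier transform and fits the general solution through a Vandermonde system. We know of no other proof of this finite theorem. For infinite Hankel matrices, see Adamjan, Arov and Kreĭn [1] and the elementary treatment of the finite rank case by Plonka and Pototskaia [13].

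We keep the error sequence of [3], which is part of the statement, and our identity (3.5) corresponds to equations (2.3) and (3.10) there. The extension, the recurrence and the linear system are replaced by the division argument that Jacobi [8] used for Gaussian quadrature. Treating Hankel data as a functional on polynomials is standard in work on Prony's method; see, e.g., [12].

For power functions the saving is larger. The appendix of [3] uses the Euler–Maclaurin formula and Stirling numbers to bound five error terms. The simplest later proof known to us is that of [4]; see also McLean [11, Section 2]. It needs Poisson summation, a bound for the Gamma function on vertical lines, and two truncation estimates. Another approach uses composite Gaussian quadrature [9].

Closest to our argument is interpolation by positive exponential sums. It was studied by Kammler [10] and by Braess and Hackbusch [5], who estimate the error with Blaschke products. Darrow [6] recently obtained sharp rates for absolute error along these lines. He also uses exactness at a geometric sequence of points to control the discrete measure. The combination of moment matching with Taylor's formula is familiar from the approximation of Gaussian mixtures [7].

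Our step is to match derivatives at dyadic points and to use positivity, as in (1.2), on one dyadic interval at a time. This gives the relative error directly. It requires no truncation, Fourier analysis, complex analysis or theory of Chebyshev systems.

Section 2 collects notation and classical facts. We prove the Hankel theorems in Section 3 and the theorem on power functions in Section 4. These two sections are independent.

## 2. Preliminary considerations

**2.1. Hankel matrices and polynomials.** Let $N\ge1$. A vector $\mathbf h=(h_0,\dots,h_{2N})\in\mathbb C^{2N+1}$ defines the Hankel matrix $\mathbf H=\mathbf H_{\mathbf h}=(h_{j+k})_{0\le j,k\le N}$. As in [3], we call $\{\sigma,\mathbf u\}$ a *c-eigenpair* of $\mathbf H$ if $\sigma\ge0$, $\mathbf u\ne0$ and

$$\mathbf H\mathbf u=\sigma\overline{\mathbf u}. \tag{2.1}$$

For $\mathbf x\in\mathbb C^{N+1}$ we write $P_{\mathbf x}(z)=\sum_{k=0}^N x_kz^k$. The symbol $\|\cdot\|$ denotes the Euclidean norm and the induced matrix norm, and $0^0=1$.

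**2.2. Means over roots of unity.** For an integer $L>N$ and a function $F$ on the unit circle, put

$$\langle F\rangle=\frac1L\sum_{\zeta^L=1}F(\zeta).$$

Any $L$ consecutive powers of $z$ form an orthonormal basis of the functions on the $L$th roots of unity, with inner product $\langle F\overline G\rangle$. In particular,

$$\langle z^j\,\overline{P_{\mathbf x}}\rangle=\overline{x_j}\quad(0\le j\le N),\qquad \langle|P_{\mathbf x}|^2\rangle=\|\mathbf x\|^2. \tag{2.2}$$

**2.3. Positive quadratures.** The next lemma is needed only in Section 4. It is a special case of a theorem of Richter [14]; see also [15, 2]. We include the standard proof.

**Lemma 2.1.** *Let $\omega>0$ and $\phi_1,\dots,\phi_K$ be continuous real functions on $(0,\infty)$, with each $\phi_i\omega$ integrable. Then there are positive numbers $p_m,w_m$, $1\le m\le M$, with $M\le K$, such that*

$$\int_0^\infty\phi_i(t)\,\omega(t)\,dt=\sum_{m=1}^Mw_m\phi_i(p_m),\qquad 1\le i\le K.$$

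*Proof.* Put $\phi=(\phi_1,\dots,\phi_K)$ and $v=\int\phi\,\omega$. Let $C$ be the cone of finite nonnegative combinations of values of $\phi$, and let $V$ be its linear span, so that $v\in V$.

If $v\notin C$, separation of convex sets in $V$ gives a nonzero linear functional $\lambda$ on $V$ with $\lambda(v)\le0$ and $\lambda\ge0$ on $C$. The continuous function $\lambda(\phi(t))\,\omega(t)$ is then nonnegative and has integral $\lambda(v)\le0$. So it vanishes identically, and $\lambda=0$, a contradiction.

Thus $v=\sum_{m=1}^M w_m\phi(p_m)$ with $w_m>0$, and we take $M$ minimal. The vectors $\phi(p_m)$ are linearly independent. Otherwise, as in Carathéodory's theorem, we could subtract a multiple of a linear relation so that one weight vanishes and none becomes negative. Hence $M\le K$. $\square$

## 3. The representation theorems for Hankel matrices

Fix a c-eigenpair $\{\sigma,\mathbf u\}$ of $\mathbf H$ and an integer $L>N$, and write $P=P_{\mathbf u}$. We use the following objects.

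- The rational function $R(z)=P_{\overline{\mathbf u}}(z^{-1})/P(z)$. On the unit circle its numerator equals $\overline{P(z)}$, so any singularities there are removable. By continuity,
$$|R|=1\quad\text{and}\quad RP=\overline P\quad\text{on the whole unit circle.} \tag{3.1}$$

- The error sequence
$$d_k=\langle z^kR\rangle,\qquad k\ge0. \tag{3.2}$$
This is the sequence $d_k^{(L)}$ of [3, (3.1)–(3.2)].

- The linear functional $\Lambda$ on polynomials of degree at most $2N$ given by
$$\Lambda(z^k)=h_k-\sigma d_k,\qquad 0\le k\le2N. \tag{3.3}$$

**Theorem 3.1.** *Suppose that $P$ has $N$ distinct roots $\gamma_1,\dots,\gamma_N$, and let $L>N$. There is exactly one vector $(w_1,\dots,w_N)$ for which*

$$h_k=\sum_{n=1}^Nw_n\gamma_n^k+\sigma d_k,\qquad 0\le k\le2N. \tag{3.4}$$

*Its entries are $w_n=\Lambda(\ell_n)$, where $\ell_n(z)=\prod_{m\ne n}\frac{z-\gamma_m}{\gamma_n-\gamma_m}$. Moreover, $\sum_{k=0}^{L-1}|d_k|^2=1$.*

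For the matrix form, let $\mathbf H_{\mathbf a}$ and $\mathbf H_{\mathbf d}$ be the Hankel matrices of $a_k=\sum_nw_n\gamma_n^k$ and of $d_k$, $0\le k\le2N$.

**Theorem 3.2.** *Under the hypotheses of Theorem 3.1,*

1. $\mathbf H=\mathbf H_{\mathbf a}+\sigma\mathbf H_{\mathbf d}$;
2. $\|\mathbf H_{\mathbf d}\|=1$;
3. *if $\mathbf H\neq0$ and $\sigma_0$ is its largest singular value, then $\|\mathbf H-\mathbf H_{\mathbf a}\|/\|\mathbf H\|=\sigma/\sigma_0$.*

**Remark 3.3.** The statements in [3] take $L>2N$. In that case $d_0,\dots,d_{2N}$ lie within one period, so the exponential sum in (3.4) differs from $\mathbf h$ by at most $\sigma$ in norm.

**Remark 3.4.** If $P$ has degree $D<N$ and simple roots, the proof below gives a $D$-term representation for $0\le k\le N+D$. It can fail for larger $k$, which qualifies the last sentence of [3, Remark 3.4]. For example, take $\mathbf h=(1,0,2)$, $\mathbf u=(1,0)$, $\sigma=1$ and $L>2$. Then $P=R=1$ and the sum is empty, but $h_2-\sigma d_2=2$.

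*Proof of Theorem 3.1.* For $0\le j\le N$, equations (3.1), (2.1) and (2.2) give

$$\Lambda(z^jP)=(\mathbf H\mathbf u)_j-\sigma\langle z^j\overline P\rangle=\sigma\overline{u_j}-\sigma\overline{u_j}=0. \tag{3.5}$$

For $0\le k\le2N$, divide $z^k$ by $P$, which has degree $N$. The remainder interpolates $z^k$ at the roots of $P$, so

$$z^k=q(z)P(z)+\sum_{n=1}^N\gamma_n^k\,\ell_n(z),\qquad\deg q\le N.$$

Applying $\Lambda$ and using (3.5), we obtain (3.4) with $w_n=\Lambda(\ell_n)$.

Conversely, (3.4) says that $\Lambda(p)=\sum_nw_np(\gamma_n)$ whenever $\deg p\le2N$, and $p=\ell_n$ determines $w_n$. Finally, $d_0,\dots,d_{L-1}$ are the coordinates of $R$ in the orthonormal basis $1,z^{-1},\dots,z^{-(L-1)}$, so $\sum_{k=0}^{L-1}|d_k|^2=\langle|R|^2\rangle=1$. $\square$

*Proof of Theorem 3.2.* By (3.2), $\mathbf x^t\mathbf H_{\mathbf d}\mathbf y=\langle P_{\mathbf x}P_{\mathbf y}R\rangle$. By (3.1), (2.2) and the Cauchy–Schwarz inequality, this has modulus at most $\|\mathbf x\|\|\mathbf y\|$. For $\mathbf x=\mathbf y=\mathbf u$ it equals $\langle|P|^2\rangle=\|\mathbf u\|^2$. This proves (2). Part (1) restates (3.4), and (3) follows because $\|\mathbf H\|=\sigma_0$. $\square$

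## 4. Power functions as sums of Gaussians

The functional in Section 3 was reproduced by point evaluations on a space of polynomials. We now reproduce an integral by point evaluations on a space of polynomials times exponentials.

**Theorem 4.1.** *Let $\alpha>0$, $0<\delta\le1$ and $0<\epsilon\le\frac12$. There are positive numbers $p_m,w_m$ such that*

$$\Big|r^{-\alpha}-\sum_{m=1}^Mw_me^{-p_mr^2}\Big|\le\epsilon\,r^{-\alpha},\qquad\delta\le r\le1, \tag{4.1}$$

*and*

$$M\le(9\alpha+12)\,(1+\log\delta^{-1})\log\epsilon^{-1}. \tag{4.2}$$

The count in [3, Theorem 7.1] is $\log\epsilon^{-1}\,[c_0+c_1\log\epsilon^{-1}+c_2\log\delta^{-1}]$, with constants depending on $\alpha$. Thus (4.2) gives that theorem with $c_1=0$, and without its additional hypothesis $\epsilon\le8/\alpha$. We deduce Theorem 4.1 from the following statement about exponentials.

**Theorem 4.2.** *Let $\beta>0$, and let $n,J\ge1$ be integers. There is a sum $S(x)=\sum_{m=1}^Mw_me^{-p_mx}$, with $p_m,w_m>0$ and $M\le n(J+2)$, such that*

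$$|x^{-\beta}-S(x)|\le4^\beta\left(\tfrac23\right)^nx^{-\beta},\qquad2^{-J}\le x\le1. \tag{4.3}$$

**Remark 4.3.** These theorems assert existence, as does [3, Theorem 7.1]. The trapezoidal constructions in [3, 4, 11] also supply explicit exponents, which our proof does not. Nor do we recover the numerical constants of the auxiliary estimate [3, Theorem 9.1].

*Proof of Theorem 4.2.* Let $d\mu=t^{\beta-1}\,dt/\Gamma(\beta)$ on $(0,\infty)$, so that $\int e^{-xt}\,d\mu=x^{-\beta}$. By Lemma 2.1, some positive measure $\nu$ with at most $n(J+2)$ atoms, all in $(0,\infty)$, gives the same integrals as $\mu$ to the functions

$$t^ke^{-2^{-j}t},\qquad0\le k<n,\quad0\le j\le J+1. \tag{4.4}$$

Set $S(x)=\int e^{-xt}\,d\nu$.

Given $x\in[2^{-J},1]$, choose $a=2^{-j}$ with $0\le j<J$ and $a/2\le x\le a$. Let

$$T(t)=e^{-at}\sum_{k<n}\frac{((a-x)t)^k}{k!}.$$

Since $0\le a-x\le\frac23\cdot\frac{3a}4$, for all $t>0$ we have

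$$0\le e^{-xt}-T(t)=e^{-at}\sum_{k\ge n}\frac{((a-x)t)^k}{k!}\le\left(\tfrac23\right)^ne^{-at}e^{3at/4}=\left(\tfrac23\right)^ne^{-at/4}. \tag{4.5}$$

Both $T$ and $e^{-at/4}$ are linear combinations of the functions (4.4), so each has the same integral against $\mu$ and $\nu$. Integrating (4.5) against these two measures shows that $x^{-\beta}$ and $S(x)$ lie in the same interval

$$\left[\,I,\ I+\left(\tfrac23\right)^n(a/4)^{-\beta}\,\right],\qquad I=\int T\,d\mu .$$

As $a\ge x$, this proves (4.3). $\square$

*Proof of Theorem 4.1.* Apply Theorem 4.2 with $x=r^2$, $\beta=\alpha/2$ and

$$n=\left\lceil\frac{\log(2^\alpha/\epsilon)}{\log(3/2)}\right\rceil,\qquad J=\lfloor2\log_2\delta^{-1}\rfloor+1.$$

Then $2^{-J}\le\delta^2$ and $4^\beta(2/3)^n\le\epsilon$, which gives (4.1). Since $\log2\le\log\epsilon^{-1}$, $1/\log2<3/2$ and $1/\log(3/2)<5/2$, we have

$$n\le\left(\tfrac32+\tfrac52(\alpha+1)\right)\log\epsilon^{-1}\le(3\alpha+4)\log\epsilon^{-1},\qquad J+2\le3(1+\log\delta^{-1}).$$

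Multiplying these bounds gives (4.2). $\square$

## 5. Conclusions

Both results follow from exact quadrature on a suitable finite-dimensional space. In the Hankel theorem, the functional $\Lambda$ annihilates the multiples of $P$. When $P$ has $N$ distinct roots, $\Lambda$ is therefore a combination of evaluations at those roots. For power functions, a positive quadrature that is exact on the functions (4.4) is accurate throughout the range, by the single inequality (4.5).

We have not addressed the numerical observation in [3] that most of the weights in (3.4) are negligible in many examples. The formula $w_n=\Lambda(\ell_n)$ may be useful in studying it.
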